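\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\EVP}{EVP}

\begin{document}

\title{Which cones admit Ekeland's principle with set perturbations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the validity of Ekeland's principle for set-valued maps with closed values, perturbed by a possibly unbounded convex subset $H$ of the ordering cone $K$. We then determine the closed pointed cones in Banach spaces for which every closed convex $H$ is allowed. The answer depends on the sense in which the values are bounded from below. For order boundedness, $K$ has to be regular; for quasi boundedness, fully regular. If the values need not be bounded from below at all, $K$ has to be normal and all proper faces of its dual cone finite dimensional. As a consequence, the reflexivity assumption in the known principle for unbounded perturbations can be replaced by the absence of $c_0$, and by nothing weaker.
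\end{abstract}

\section{Introduction}

Ekeland's variational principle \cite{Eke} has a well established counterpart for set-valued maps. Let $(X,d)$ be a complete metric space, $Y$ a space ordered by a closed convex cone $K$, and $H\subset K$ a convex set. A map $\Gamma:X\rightrightarrows Y$ generates the preorder
\begin{equation}\label{order}
x\preceq u\quad:\Longleftrightarrow\quad \Gamma(u)\subset\Gamma(x)+d(x,u)H+K .
\end{equation}
Given $x_0$, the principle provides $\bar x\preceq x_0$ such that $x\preceq\bar x$ holds only for $x=\bar x$.

For a singleton $H$, such results are due to Ha \cite{Ha} and to Hamel and L\"ohne \cite{HL}. Bednarczuk and Zagrodny \cite{BZ} admitted bounded convex sets $H$ for single-valued maps. Set-valued maps with set perturbations were studied by Liu and Ng \cite{LN}, Tammer and Z\u{a}linescu \cite{TZ} and Qiu \cite{Q14,Q17}; see also \cite[Th.~10.4.9]{KTZ}. Some of these results are approximate, in that a part of the perturbation is given up in the conclusion $\bar x\preceq x_0$. We are concerned with the exact form only.

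The closest work is that of Hamel and Z\u{a}linescu \cite{HZ}, who separate two tasks. The first is to show that $\preceq$--decreasing sequences are Cauchy, and a very mild boundedness assumption suffices for this. The second is to show that the limit of such a sequence is a lower bound for it. Four sufficient conditions for the second task are given in \cite[Prop.~5.10]{HZ}. One asks directly for a closedness property of the sums $\Gamma(x)+\lambda H+K$. The other three start from closedness of $\Gamma(x)+K$ and require, in essence, that $H$ be bounded, or that the seminorms of $Y$ be dominated on $H$ by positive functionals, or that $Y$ be a reflexive Banach space and
\begin{equation}\label{norm}
\exists\alpha>0,\ \forall h\in H,\ \forall k\in K:\quad \|h+k\|\ge\alpha\|h\| .
\end{equation}
In the last two cases lower boundedness enters a second time, now as an assumption on the individual values $\Gamma(x)$, and it does so in two different forms.

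This suggests a question which does not seem to have been raised. \emph{For which cones is every closed convex set $H$ an allowed perturbation, and does the answer depend on the boundedness notion used?}

In this note the question is answered for closed pointed cones in Banach spaces. Each line of the following table is an equivalence (Theorem \ref{main} and Corollary \ref{lattice}; in the last line $K-K$ is taken to be dense, which is no restriction).

\begin{center}
\begin{tabular}{l|l|l}
values of $\Gamma$ & condition on $K$ & for a Banach lattice\\ \hline
(vector) $K$--bounded & regular & order continuous norm\\
quasi $K$--bounded, & fully regular & KB-space\\
\quad or $K^+$--bounded & & \\
arbitrary & normal, and all proper faces & finite dimensional\\
 & of $K^+$ finite dimensional &
\end{tabular}
\end{center}

The proof rests on a criterion for a single pair $(K,H)$ in a locally convex space (Theorem \ref{crit}). Section \ref{spaces} contains the consequences for the space $Y$. The principle holds for all pairs satisfying \eqref{norm} if and only if $Y$ does not contain $c_0$. Without \eqref{norm} it fails in every infinite dimensional Banach space. Reflexivity turns out to be the exact condition for a different class of maps, namely those with bounded range.

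Regular cones already play a central role in N\'emeth's principle for cone-valued metrics \cite{Nem}. The present situation is different: the metric is real-valued, and decreasing sequences are Cauchy whatever the cone is. Moreover, the obstruction found here does not occur for single-valued maps as long as $H+K$ is closed; see \cite[Props.~5.10(i), 5.11(iv)]{HZ}.

\section{Preliminary Notions and Results}

Throughout, $Y$ is a real separated locally convex space and $K\subset Y$ is a proper closed convex cone with dual cone $K^+$. We write $y\le y'$ for $y'-y\in K$. The set $H\subset K$ is nonempty and $K$--convex, that is, $H+K$ is convex. Hence
\begin{equation}\label{hk}
\beta H\subset\alpha H+K\quad(0\le\alpha\le\beta),\qquad
\alpha H+\beta H\subset(\alpha+\beta)H+K\quad(\alpha,\beta\ge0),
\end{equation}
and \eqref{order} is a preorder. We set $S(u):=\{x\in X\mid x\preceq u\}$.

Three families of subsets $E$ of $Y$ will be used:
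\begin{align*}
E\in\B_v&\ :\Longleftrightarrow\ E\subset b+K\text{ for some }b\in Y &&\text{((vector) $K$--bounded)},\\
E\in\B_q&\ :\Longleftrightarrow\ E\subset B+K\text{ for some bounded }B &&\text{(quasi $K$--bounded)},\\
E\in\B_+&\ :\Longleftrightarrow\ \inf z^*(E)>-\infty\text{ for all }z^*\in K^+ &&\text{($K^+$--bounded)}.
\end{align*}
Clearly $\B_v\subset\B_q\subset\B_+\subset2^Y$. Call a family $\B$ \emph{stable} if, for $E\in\B$, $y\in Y$ and $\alpha>0$, it contains every subset of $y+\alpha\cl(E+K)$. The families $\B_v$, $\B_+$ and $2^Y$ are stable, and so is $\B_q$ when $Y$ is normed.

We consider the following conditions on $\Gamma:X\rightrightarrows Y$ and $x_0\in X$.
\begin{description}
\item[(G1)] $\Gamma(x)+K$ is closed for every $x\in X$.
\item[(G2)] If $x_n\to x$ and $\Gamma(x_n)\subset\Gamma(x_{n+1})+K$ for all $n$, then $\Gamma(x_n)\subset\Gamma(x)+K$ for all $n$.
\item[(G3)] There is $\varepsilon>0$ such that $\Gamma(x_0)\not\subset\Gamma(x)+\varepsilon H+K$ for all $x\in X$.
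\end{description}
Condition (G2) is known as $K$--sequential lower monotonicity. Both (G1) and (G2) hold if the epigraph $\{(x,y)\mid y\in\Gamma(x)+K\}$ is closed. Condition (G3) is the boundedness assumption of \cite[Cor.~5.13]{HZ}. It holds at every $x_0$ with $\Gamma(x_0)\ne\emptyset$ if $0\notin\cl(H+K)$ and $\Gamma(X)\in\B_+$, as one sees by separating $0$ from $H+K$.

We say that \emph{$(K,H)$ satisfies $\EVP(\B)$} if
\begin{equation}\label{concl}
\exists\,\bar x\in S(x_0):\quad S(\bar x)=\{\bar x\}
\end{equation}
whenever $(X,d)$ is a complete metric space, (G1)--(G3) hold, and $\Gamma(x)\in\B$ for all $x\in X$. By \eqref{hk} and (G3), $d(\bar x,x_0)<\varepsilon$. The usual version with a parameter $\lambda>0$ is obtained by using the metric $\lambda d$.

A \emph{convex series} of $H$ is a formal series $\sum_{n\ge1}\lambda_nh_n$ with $h_n\in H$, $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. No convergence is assumed. Its partial sums $s_n$, with $s_0:=0$, form an increasing sequence. We associate with it
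\[
\sigma(z^*):=\sum_{n\ge1}\lambda_nz^*(h_n)\in[0,\infty]\quad(z^*\in K^+),\qquad
D:=\cl\bigcup_{n\ge0}(s_n-K).
\]
It is a \emph{$\B$--series} if $\{-s_n\mid n\ge0\}\in\B$. We call it \emph{minorized in $H$} if
\begin{equation}\label{minor}
\exists h\in H,\ \forall z^*\in K^+:\quad z^*(h)\le\sum_{n\ge1}\lambda_nz^*(h_n).
\end{equation}

\begin{lemma}\label{dual}
One has $D=\{y\in Y\mid z^*(y)\le\sigma(z^*)\ \forall z^*\in K^+\}$. In particular, \eqref{minor} is equivalent to $H\cap D\ne\emptyset$.
\end{lemma}

\begin{proof}
The sets $s_n-K$ are convex and increase with $n$, so $D$ is closed and convex. A continuous linear functional which is bounded above on $D$ belongs to $K^+$, and $\sup z^*(D)=\sigma(z^*)$ for $z^*\in K^+$. The separation theorem gives the assertion.
\end{proof}

A \emph{face} of $K^+$ is a convex cone $\Phi\subset K^+$, not necessarily closed, such that $f,g\in K^+$ and $f+g\in\Phi$ imply $f,g\in\Phi$. It is \emph{proper} if $\Phi\ne K^+$. Its dimension is that of its linear span.

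\begin{lemma}\label{easy}
A convex series of $H$ is minorized in $H$ in each of the following cases:

\emph{(i)} it converges to a point of $H+K$; in particular, it converges and $H$ is closed and convex;

\emph{(ii)} the face $\Phi:=\{z^*\in K^+\mid\sigma(z^*)<\infty\}$ is finite dimensional.
\end{lemma}

\begin{proof}
(i) If the sum is $h+k$ with $h\in H$ and $k\in K$, then $h$ verifies \eqref{minor}. If $H$ is closed and convex, the sum is the limit of the points $s_n/(\lambda_1+\dots+\lambda_n)\in H$.

(ii) Let $f_1,\dots,f_m\in\Phi$ span $\lin\Phi$, and set $P:=(f_1,\dots,f_m):Y\to\R^m$. The series $\sum_n\lambda_nPh_n$ converges. A convex subset of $\R^m$ contains the sums of its convergent convex series (see, e.g., \cite[Sect.~4]{HZ}). Hence this sum equals $P(h+k)$ for some $h\in H$, $k\in K$. Thus $z^*(h)\le z^*(h+k)=\sigma(z^*)$ for $z^*\in\Phi$. For the other $z^*\in K^+$ there is nothing to prove.
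\end{proof}

Finally, we recall the minimal element theorem \cite[Cor.~3.10]{HZ}.

\begin{theorem}\label{met}
Let a metric space be preordered in such a way that every decreasing sequence is Cauchy and has a lower bound. Then below each point there is a point $\bar x$ such that $x\preceq\bar x$ implies $x=\bar x$.
\end{theorem}

\section{A criterion in terms of convex series}

\begin{theorem}\label{crit}
For a stable family $\B$, the following assertions are equivalent:

\emph{(i)} $(K,H)$ satisfies $\EVP(\B)$;

\emph{(ii)} \eqref{concl} holds for $X=[0,1]$, $x_0=0$ and every $\Gamma$ with closed epigraph and convex values which verifies \emph{(G3)} and $\Gamma(X)\in\B$;

\emph{(iii)} every $\B$--series of $H$ is minorized in $H$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii) is clear.

(ii) $\Rightarrow$ (iii). Suppose that a $\B$--series is not minorized in $H$, so that $H\cap D=\emptyset$. By Lemma \ref{easy}(i), infinitely many $\lambda_n$ are positive. After deleting terms, all of them are. Set $t_n:=\lambda_1+\dots+\lambda_n$ and $t_0:=0$. Let $s:[0,1)\to Y$ be affine on each interval $[t_{n-1},t_n]$ with $s(t_n)=s_n$. By \eqref{hk},
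\begin{equation}\label{path}
s(t')-s(t)\in(t'-t)H+K\qquad(0\le t<t'<1).
\end{equation}
Define
\begin{equation}\label{counter}
\Gamma(t):=\{-s(t)\}\quad(0\le t<1),\qquad\Gamma(1):=-D .
\end{equation}
The values are convex, and $\Gamma(X)+K\subset-D=\cl(\{-s_n\mid n\ge0\}+K)$. Hence $\Gamma(X)\in\B$. The epigraph is closed: at limit points $(t,y)$ with $t<1$ use the continuity of $s$, and at those with $t=1$ use the preceding inclusion.

Since $D-K=D$ and $H\cap D=\emptyset$, we have $0\notin-D+H+K$. As $\Gamma(0)=\{0\}$, this shows both that (G3) holds with $\varepsilon=1$ and that $1\notin S(0)$. On the other hand, \eqref{path} gives $[t,1)\subset S(t)$ for every $t<1$. So \eqref{concl} fails.

(iii) $\Rightarrow$ (i). We apply Theorem \ref{met} to $S(x_0)$. Let $(x_n)_{n\ge1}\subset S(x_0)$ be $\preceq$--decreasing, and set $\delta_n:=d(x_n,x_{n+1})$ for $n\ge0$. By \eqref{hk},
\[
\Gamma(x_0)\subset\Gamma(x_{n+1})+(\delta_0+\dots+\delta_n)H+K ,
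\]
and so (G3) gives $\sum_n\delta_n\le\varepsilon$. Hence $(x_n)$ converges to some $x\in X$. By (G1) and (G2), the set $A:=\Gamma(x)+K$ is closed and contains every $\Gamma(x_n)$.

It suffices to show that $x\preceq x_1$, because the same argument applies to every tail of the sequence. Set $\mu:=\sum_{n\ge1}\delta_n\ge d(x,x_1)$. We may assume that $\mu>0$, since otherwise $x=x_1$. Fix $y_1\in\Gamma(x_1)$, and choose successively $y_{n+1}\in\Gamma(x_{n+1})$, $h_n\in H$ and $k_n\in K$ with
\begin{equation}\label{tele}
y_n=y_{n+1}+\delta_nh_n+k_n .
\end{equation}
The partial sums of the convex series $\sum_n(\delta_n/\mu)h_n$ satisfy $y_1-\mu s_n\in A$. Since $\B$ is stable and $\Gamma(x)\in\B$, this is a $\B$--series. By (iii) and Lemma \ref{dual} there is $h\in H\cap D$. Now $y_1-\mu(s_n-K)\subset A$ for all $n$, and $A$ is closed, so $y_1-\mu D\subset A$. Therefore
\[
y_1\in A+\mu H\subset\Gamma(x)+d(x,x_1)H+K .
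\]
As $y_1\in\Gamma(x_1)$ was arbitrary, $x\preceq x_1$.
\end{proof}

\begin{remark}
The decomposition \eqref{tele} is standard; compare the proofs of \cite[Th.~4.1]{BZ} and \cite[Prop.~5.10]{HZ}. There one goes on to extract a strong or weak limit from the partial sums, whereas \eqref{minor} may hold when they are unbounded. In the present setting of closed values, conditions (ii) and (iii) of \cite[Prop.~5.10]{HZ} are special cases of Lemma \ref{easy}(i), for $\B=2^Y$ and $\B=\B_+$, respectively. Condition (iv) is improved in Theorem \ref{czero} below. Condition (i) links a particular map $\Gamma$ to $H$ and is not superseded by Theorem \ref{crit}.
\end{remark}

\begin{remark}\label{bdd}
If $H+K=H$, one can take $k_n=0$ in \eqref{tele}: choose $y_{n+1}=y_n$ if $\delta_n=0$, and replace $h_n$ by $h_n+k_n/\delta_n$ otherwise. Then $\mu s_n=y_1-y_{n+1}$. So if $\Gamma(X)$ is bounded, \eqref{minor} is needed only for series with bounded partial sums.
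\end{remark}

The map \eqref{counter} may jump at $t=1$. The next example shows that continuity and convexity of $\Gamma$ do not remove the obstruction.

\begin{example}
Let $Y:=c_0$ with its usual positive cone $K$. Set $f(y):=\sum_{n\ge1}2^{-n}y_n$, $H:=\{k\in K\mid f(k)=1\}$, $X:=[\frac12,1]$ and
\[
\Gamma(t):=\{y\in c_0\mid -1\le y_n\le0\ \ \forall n,\ \ f(y)\ge-t\}.
\]
The graph of $\Gamma$ is closed, bounded and convex. The epigraph is closed, because $y\in\Gamma(t)+K$ if and only if $y\wedge0\in\Gamma(t)$. For $t<t'$ we have $(t/t')\Gamma(t')\subset\Gamma(t)\subset\Gamma(t')$, so $\Gamma$ is Lipschitz for the Hausdorff distance. Condition (G3) holds at $x_0=\frac12$ with $\varepsilon=2$.

Let $t<t'<1$ and $y\in\Gamma(t)$. Lowering finitely many coordinates of $y$ towards $-1$, we find $y'\le y$ in $\Gamma(t')$ with $f(y')=f(y)-(t'-t)$. Hence $t'\in S(t)$. However, $f>-1$ on $\Gamma(1)$, while $f$ takes the value $-\frac12$ on $\Gamma(\frac12)$. Hence $1\notin S(\frac12)$, and \eqref{concl} fails.
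\end{example}

\section{The cones which admit all closed convex perturbations}

In this section $Y$ is a Banach space and $K$ is pointed. We say that \emph{$K$ satisfies $\EVP(\B)$} if $(K,H)$ does for every nonempty closed convex $H\subset K$ with $0\notin\cl(H+K)$.

The cone $K$ is \emph{normal} if there is $N$ such that $0\le u\le v$ implies $\|u\|\le N\|v\|$. It is \emph{regular} if every increasing sequence which has an upper bound converges. It is \emph{fully regular} if every norm bounded increasing sequence converges. We use two classical facts. Fully regular cones are regular, and regular cones are normal (\cite[Ch.~1]{Kra}; see also \cite[Th.~2.26]{CR}). If $K$ is normal, then $Y^*=K^+-K^+$ \cite[V.3.3]{Sch}.

Condition \eqref{minor} involves only the restrictions of the functionals to $\cl(K-K)$. By the Hahn--Banach theorem, it does not change when $Y$ is replaced by this subspace. So the density assumption in (c) below is only a normalization.

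\begin{theorem}\label{main}
\emph{(a)} $K$ satisfies $\EVP(\B_v)$ if and only if $K$ is regular.

\emph{(b)} $K$ satisfies $\EVP(\B_q)$ if and only if it satisfies $\EVP(\B_+)$, if and only if $K$ is fully regular.

\emph{(c)} Let $K-K$ be dense in $Y$. Then $K$ satisfies $\EVP(2^Y)$ if and only if $K$ is normal and every proper face of $K^+$ is finite dimensional.
\end{theorem}

The necessity parts are prepared by three lemmas. We write $Q:=\{z^*\in K^+\mid\|z^*\|\le1\}$.

\begin{lemma}\label{sup}
Let $K$ satisfy $\EVP(\B)$, where $\B\in\{\B_v,\B_q\}$. Let $(s_n)_{n\ge0}$ be increasing, with $s_0=0$ and $\{-s_n\mid n\ge0\}\in\B$. Then there are $c\in Y$ and $r_n\to0$ such that $0\le c-s_n\le r_n$ for all $n$.
\end{lemma}

\begin{proof}
Let $Y_0$ be the closed span of the $s_n$. It is separable, so there are $f_j\in Q$ $(j\ge1)$ whose restrictions to $Y_0$ are weak$^*$ dense in $Q|_{Y_0}$. Since $K$ is closed,
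\begin{equation}\label{test}
K\cap Y_0=\{y\in Y_0\mid f_j(y)\ge0\ \ \forall j\}.
\end{equation}
Since $K$ is pointed, $f:=\sum_j2^{-j}f_j$ is positive on $(K\cap Y_0)\setminus\{0\}$. Set $\sigma(z^*):=\lim_nz^*(s_n)$, which is finite for $z^*\in K^+$. By monotone convergence, $\sigma(f)=\sum_j2^{-j}\sigma(f_j)$. We may assume that $\sigma(f)>0$, since otherwise all $s_n$ vanish.

The set $H:=\{k\in K\cap Y_0\mid f(k)=\sigma(f)\}$ is nonempty, closed and convex, and $f\ge\sigma(f)$ on $H+K$. With $\lambda_n:=f(s_n-s_{n-1})/\sigma(f)$ we can write $s_n-s_{n-1}=\lambda_nh_n$, where $h_n\in H$. Thus the $s_n$ are the partial sums of a $\B$--series of $H$, and Theorem \ref{crit} yields $c\in H\cap D$.

We have $f_j(c)\le\sigma(f_j)$ for all $j$, and $f(c)=\sigma(f)$. Hence $f_j(c)=\sigma(f_j)\ge f_j(s_n)$ for all $j$ and $n$, and $s_n\le c$ by \eqref{test}. Finally, $c\in D$ means that $\dist(c,s_n-K)\to0$, which provides the $r_n$.
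\end{proof}

\begin{lemma}\label{normal}
If $K$ satisfies $\EVP(\B_v)$, then $K$ is normal.
\end{lemma}

\begin{proof}
Since $K$ is closed and pointed, $p(y):=\sup\{|z^*(y)|\mid z^*\in Q\}$ is a norm on $Y$. Moreover, $p\le\|\cdot\|$, and $-v\le y\le v$ implies $p(y)\le\|v\|$. By Lemma \ref{sup}, every increasing sequence with an upper bound converges in the norm $p$ to a point of $Y$.

If $K$ is not normal, there are $0\le u_n\le v_n$ with $\|v_n\|\le2^{-n}$ and $\|u_n\|\ge n$. Set $v:=\sum_nv_n$. For $a\in\ell_\infty$ with $a\ge0$, the partial sums of $\sum_na_nu_n$ increase and are majorized by $\|a\|_\infty v$. Hence, for every $a\in\ell_\infty$, this series has a $p$--limit $Ua\in Y$, and $p(Ua)\le\|a\|_\infty\|v\|$. It follows that the linear map $U:\ell_\infty\to(Y,\|\cdot\|)$ has a closed graph, so it is bounded. Evaluating it at the unit vectors gives $\|u_n\|\le\|U\|$ for all $n$, a contradiction.
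\end{proof}

\begin{lemma}\label{face}
Let $K$ be normal, $K-K$ dense, and let $K^+$ have a proper face of infinite dimension. Then there are a closed convex set $H=H+K\subset K$, a functional $f\in K^+$ with $\inf f(H)=1$, and a convex series of $H$ with $\sigma(f)=1$ which is not minorized in $H$.
\end{lemma}

\begin{proof}
Let $\Phi$ be such a face. Take linearly independent $f_j\in\Phi$ $(j\ge1)$ of norm one, and set $f:=\sum_j2^{-j}f_j$. We first show that
\begin{equation}\label{small}
\inf\{f(k)\mid k\in K,\ \|k\|=1\}=0 .
\end{equation}
Put $g_n:=f_1+\dots+f_n\in\Phi$. If $g_n\ge\beta\|\cdot\|$ on $K$ for some $\beta>0$, then $\beta^{-1}\|z^*\|g_n-z^*\in K^+$ for each $z^*\in K^+$, which forces $\Phi=K^+$. So there is a unit vector $k\in K$ with $g_n(k)\le2^{-n}$. Then $f(k)\le2^{1-n}$, and \eqref{small} follows.

Consider the operator $T:Y\to\ell_1$, $Ty:=(2^{-j}f_j(y))_{j\ge1}$, and the set $C:=\{k\in K\mid f(k)=1\}$. For $k\in K$ we have $Tk\ge0$ and $\|Tk\|_1=f(k)$. The operator $T$ has infinite rank and $K-K$ is dense. Hence $T(C)$ spans an infinite dimensional space.

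We construct $c_n\in C$ and positive numbers $\alpha_n,\rho_n$ by induction, starting with $\alpha_1:=1$. At step $n$, let $V_n:=\lin\{Tc_l\mid l<n\}$ and choose $u_n\in C$ with $Tu_n\notin V_n$. Set
\[
\rho_n:=\tfrac12\dist(Tu_n,V_n)\in(0,\tfrac12],\qquad\alpha_{n+1}:=\tfrac14\alpha_n\rho_n .
\]
By \eqref{small}, there is $w_n\in K$ with $f(w_n)\le\rho_n/2$ and $\|w_n\|\ge\|u_n\|+n/(\alpha_n\rho_n)$. Put $c_n:=(1-f(w_n))u_n+w_n\in C$. Then $\|Tc_n-Tu_n\|_1\le2f(w_n)\le\rho_n$. Since also $\alpha_{n+1}\le\alpha_n/8$, we have for all $n$
\begin{equation}\label{three}
\dist(Tc_n,V_n)\ge\rho_n,\qquad\|c_n\|\ge\frac{n}{\alpha_n\rho_n},\qquad\sum_{l>n}\alpha_l\le\tfrac12\alpha_n\rho_n .
\end{equation}

Set $\alpha:=\sum_n\alpha_n$, $\lambda_n:=\alpha_n/\alpha$ and $H:=\cl(\conv\{c_n\mid n\ge1\}+K)$. Then $H=H+K\subset K$ and $\inf f(H)=1$, and the series $\sum_n\lambda_nc_n$ has $\sigma(f)=1$. The vector $w:=\sum_n\lambda_nTc_n\in\ell_1$ is nonnegative and has norm one. By \eqref{three},
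\begin{equation}\label{far}
\dist(w,V_m)\ge\lambda_m\rho_m-\sum_{n>m}\lambda_n\ge\frac{\alpha_m\rho_m}{2\alpha}\qquad(m\ge1).
\end{equation}

Suppose that $h\in H$ verifies \eqref{minor} for this series. Testing with the $f_j$ gives $0\le Th\le w$, while $\|Th\|_1=f(h)\ge1$. Hence $Th=w$ and $f(h)=1$. Write $h=\lim_i(a_i+k_i)$, where $k_i\in K$ and $a_i=\sum_n\theta_{in}c_n$ is a finite convex combination. As $f(a_i)=1$, we get $\|Tk_i\|_1=f(k_i)\to0$, and so $Ta_i\to w$.

Since $0\le\theta_{in}c_n\le a_i+k_i$, normality gives a constant $M$ with $\theta_{in}\|c_n\|\le M$ for all $i,n$. Using \eqref{three} again,
\[
\dist(Ta_i,V_m)\le\sum_{n\ge m}\theta_{in}\le\frac Mm\sum_{n\ge m}\alpha_n\rho_n\le\frac{2M}{m}\,\alpha_m\rho_m .
\]
For $m>4M\alpha$, letting $i\to\infty$ contradicts \eqref{far}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a), (b). If $K$ is regular, every $\B_v$--series converges. If $K$ is fully regular, then $Y^*=K^+-K^+$. So the partial sums of a $\B_+$--series are weakly bounded, hence bounded, hence convergent. Lemma \ref{easy}(i) and Theorem \ref{crit} give $\EVP(\B_v)$ and $\EVP(\B_+)$, respectively. The latter implies $\EVP(\B_q)$.

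Conversely, let $K$ satisfy $\EVP(\B)$ with $\B\in\{\B_v,\B_q\}$. By Lemma \ref{normal}, $K$ is normal, and so the sequences in Lemma \ref{sup} converge in norm. Up to a translation, they include all increasing sequences with an upper bound if $\B=\B_v$, and all norm bounded increasing sequences if $\B=\B_q$.

(c). Necessity follows from Lemmas \ref{normal} and \ref{face} together with Theorem \ref{crit}.

For sufficiency, consider a convex series of a closed convex set $H\subset K$. By Lemma \ref{easy}(ii), we may assume that there are linearly independent $f_j\in K^+$ $(j\ge1)$ with $\sigma(f_j)<\infty$. By Lemma \ref{easy}(i), it is enough to show that $(s_n)$ is Cauchy. If it is not, there are $\eta>0$ and indices $n_i>m_i\to\infty$ such that $k_i:=s_{n_i}-s_{m_i}\in K$ satisfies $\|k_i\|\ge\eta$. For each $j$ we have $f_j(k_i)\to0$. Passing to a subsequence, we may assume that $f_j(k_i)\le i^{-2}$ for $j\le i$. The face
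\[
\{z^*\in K^+\mid i\,z^*(k_i)\to0\}
\]
then contains all the $f_j$, and so it equals $K^+$. Since $Y^*=K^+-K^+$, the sequence $(ik_i)$ is weakly null, hence bounded. This contradicts $\|k_i\|\ge\eta$.
\end{proof}

\begin{remark}
All the counterexamples are of the form \eqref{counter}. So Theorem \ref{main} is unchanged if one admits only $X=[0,1]$ and maps with closed epigraph whose whole range belongs to $\B$. In Lemma \ref{face} we have $f\le1$ on $D$. Hence (c) is also unchanged if one admits only maps on whose range some $z^*\in K^+$ with $\inf z^*(H)>0$ is bounded from below. This is the boundedness hypothesis of \cite[Cor.~5.14(ii)]{HZ}.
\end{remark}

\begin{corollary}\label{lattice}
The positive cone of a Banach lattice $Y$ satisfies $\EVP(\B_v)$, $\EVP(\B_q)$ or $\EVP(2^Y)$ if and only if, respectively, the norm is order continuous, $Y$ is a KB-space, or $\dim Y<\infty$.
\end{corollary}

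\begin{proof}
The positive cone is normal and generating. Its regularity is equivalent to order continuity of the norm, and its full regularity is the definition of a KB-space \cite[Sect.~2.4]{MN}. If $\dim Y=\infty$, the lattice $Y^*$ contains pairwise disjoint nonzero positive elements $g_0,g_1,\dots$. Then $\{g\in K^+\mid g\wedge g_0=0\}$ is a proper face of infinite dimension. If $\dim Y<\infty$, the condition on faces is trivially satisfied.
\end{proof}

For instance, the positive cone of $L^\infty[0,1]$ satisfies none of the three principles, that of $c_0$ only the first, and that of $L^p[0,1]$, $1\le p<\infty$, exactly the first two. Outside lattices, the third principle does occur in infinite dimensions.

\begin{corollary}
Let $Z\neq\{0\}$ be a Banach space, $Y:=\R\times Z$ and $K:=\{(t,z)\mid\|z\|\le t\}$. Then $K$ satisfies $\EVP(2^Y)$ if and only if every convex subset of the unit sphere of $Z^*$ is finite dimensional. This is the case, in particular, if $Z^*$ is strictly convex.
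\end{corollary}

\begin{proof}
The cone $K$ is normal and generating, and $K^+=\{(r,z^*)\mid\|z^*\|\le r\}$. A face of $K^+$ is proper if and only if it contains no interior point of $K^+$. So a nonzero proper face is generated by $\{1\}\times F$, where $F$ is a convex subset of the unit sphere of $Z^*$. Conversely, for such an $F$, the convex cone $L:=\R_+(\{1\}\times F)$ lies in the boundary of $K^+$. Hence $K^+\cap(L-K^+)$ is a face which contains $L$ and no interior point. Now apply Theorem \ref{main}(c).
\end{proof}

Thus the Lorentz cone in a Hilbert space admits every closed convex perturbation under (G1)--(G3) alone. The analogous cones built on $Z=\ell_1$ and $Z=c_0$ do not, although they have bounded bases.

\section{The role of reflexivity}\label{spaces}

In this section $Y$ is a Banach space, and $K$ need not be pointed unless this is stated. The first result gives the exact range of validity of the principle based on \cite[Prop.~5.10(iv)]{HZ}. We use the theorem of Bessaga and Pe\l czy\'nski \cite{BP}: if $Y$ has no subspace isomorphic to $c_0$, then every series in $Y$ whose finite subsums form a bounded set is convergent. For the related connection between $c_0$ and the regularity of normal cones, see McArthur \cite{McA}.

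\begin{theorem}\label{czero}
The following assertions are equivalent:

\emph{(i)} $Y$ has no subspace isomorphic to $c_0$;

\emph{(ii)} every pair $(K,H)$ in $Y$ with $H$ closed, convex and verifying \eqref{norm} satisfies $\EVP(\B_q)$;

\emph{(iii)} every closed normal cone in $Y$ satisfies $\EVP(\B_v)$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). For a $\B_q$--series of $H$ there are $R>0$ and $k_n\in K$ with $\|s_n+k_n\|\le R$ for all $n$. Let $I\subset\{1,\dots,n\}$ be such that $\lambda_I:=\sum_{l\in I}\lambda_l>0$. Then $\sum_{l\in I}\lambda_lh_l=\lambda_Ih$ and $s_n+k_n=\lambda_I(h+k)$ for some $h\in H$ and $k\in K$. By \eqref{norm}, $\|\sum_{l\in I}\lambda_lh_l\|\le R/\alpha$. Hence the series converges, and Lemma \ref{easy}(i) and Theorem \ref{crit} apply.

(ii) $\Rightarrow$ (iii). If $K$ is normal, every $H\subset K$ verifies \eqref{norm}.

(iii) $\Rightarrow$ (i). If $Y$ contains $c_0$, it contains an isomorphic copy of the space $c$ of convergent sequences. The image of the positive cone of $c$ is closed and normal. It is not regular, as the vectors $(1,\dots,1,0,0,\dots)$ show. By Theorem \ref{main}(a), (iii) fails.
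\end{proof}

So the principle holds, for example, in all weakly sequentially complete spaces and in all separable dual spaces. Next, we show that \eqref{norm} cannot simply be omitted, even in a Hilbert space.

\begin{theorem}
The following assertions are equivalent:

\emph{(i)} $\dim Y<\infty$;

\emph{(ii)} every pair $(K,H)$ in $Y$ satisfies $\EVP(2^Y)$, with no closedness assumption on $H$;

\emph{(iii)} every closed pointed convex cone in $Y$ satisfies $\EVP(\B_v)$.
\end{theorem}

\begin{proof}
Lemma \ref{easy}(ii) and Theorem \ref{crit} give (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. If $\dim Y=\infty$, take a normalized basic sequence $(e_n)_{n\ge0}$ with closed span $Y_0$ and coordinate functionals $e_n^*$. The cone
\[
K:=\{y\in Y_0\mid|e_n^*(y)|\le n\,e_0^*(y)\ \ \forall n\ge1\}
\]
is closed, convex and pointed. It is not normal, because $0\le e_0+ne_n\le2e_0$ for $n\ge1$. By Lemma \ref{normal}, (iii) fails.
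\end{proof}

Finally, reflexivity is exactly what allows one to dispense with \eqref{norm} for maps with bounded range. We use a result of Singer and Pe\l czy\'nski \cite{Sin,Pel}: every nonreflexive Banach space contains a basic sequence $(e_n)_{n\ge1}$ with $\inf_n\|e_n\|>0$ and $\sup_n\|e_1+\dots+e_n\|<\infty$.

\begin{theorem}
The space $Y$ is reflexive if and only if \eqref{concl} holds for every pair $(K,H)$ in $Y$ with $H+K$ closed, every complete metric space $X$, and all $\Gamma$ and $x_0$ which verify \emph{(G1)--(G3)} and for which $\Gamma(X)$ is bounded.
\end{theorem}

\begin{proof}
Let $Y$ be reflexive. Replacing $H$ by $H+K$ changes neither $\preceq$ nor (G3), so we may assume that $H=H+K$ is closed and convex. By Remark \ref{bdd}, it suffices to verify \eqref{minor} when $(s_n)$ is bounded. In this case the points $s_n/(\lambda_1+\dots+\lambda_n)\in H$ have a weak cluster point $h\in H$, and $z^*(h)=\sigma(z^*)$ for all $z^*\in K^+$.

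Let $Y$ be nonreflexive. Take $(e_n)$ as above, with closed span $Y_0$, coordinate functionals $e_n^*$ and basis projections $P_n$. The $e_n^*$ are uniformly bounded, and $e_n^*(y)\to0$ for each $y\in Y_0$. Set
\[
K:=\{y\in Y_0\mid e_n^*(y)\ge0\ \ \forall n\},\qquad f:=\sum_n2^{-n}e_n^*,\qquad H:=\{k\in K\mid f(k)\ge1\}.
\]
Then $H=H+K$ is closed and convex. The convex series $\sum_n2^{-n}(2^ne_n)$ of $H$ has the bounded partial sums $s_n=e_1+\dots+e_n$. Moreover,
\[
D=\{y\in Y_0\mid e_n^*(y)\le1\ \ \forall n\},
\]
because any $y$ in the right-hand side is the limit of $P_ny\in s_n-K$. Hence $f<1$ on $D$, and $H\cap D=\emptyset$.

Set $R:=1+\sup_n\|s_n\|$ and $A:=\{y\in D\mid\|y\|\le R\}$. For $y\in D$ and large $n$, the point $s_n+(y-P_ny)$ belongs to $A$ and majorizes $y$. Thus $A-K=D$. So we may replace $\Gamma(1)=-D$ by $\Gamma(1)=-A$ in \eqref{counter} without changing the epigraph or the preorder. The resulting map has bounded range and verifies (G1)--(G3), but not \eqref{concl}.
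\end{proof}

\end{document}
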